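\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ks}{\kappa^\star}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Optimal robustness in constant memory]
{Byzantine Machine Learning: running averages and optimal robustness in constant memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A server can average $n$ gradients while storing a single vector. Robust aggregation rules, such as MultiKrum or the trimmed mean, store a number of vectors that grows with $n$ or with the number $f$ of Byzantine workers. We prove that this memory is unnecessary. We construct a running average, whose step sizes depend only on the distances it has observed, with robustness coefficient $\ks=O(fn^2/(n-2f)^3)$ for all $f<n/2$. This is the optimal order $f/n$ whenever $f/n$ stays away from $1/2$. We show that the cubic blow-up near $1/2$ is unavoidable for running averages, by a lower bound that matches when $n-2f\ge\sqrt n$. We then construct, for every $\eta>0$, a one-pass rule whose coefficient is within a factor $1+\eta$ of the universal lower bound $f/(n-2f)$. The number of vectors it stores depends only on $\eta$ and on the gap between $f/n$ and $1/2$. Both rules are deterministic, accept the inputs in any order, and need no prior estimate of their location or scale.
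\end{abstract}

\maketitle

\section{Introduction}

Large models are trained by many workers, whose gradients are combined by a server. When all workers are reliable, the server adds each gradient to a running mean and then discards it. Its memory is that of one gradient, however many workers take part.

A single Byzantine worker can move this mean anywhere \cite{BEGS}, so the mean is replaced by a robust \emph{aggregation rule}. Building on the $(f,\kappa)$-robustness of Allouah et al.\ \cite{AFG}, Bareilles, Bouaziz, Fageot and El Mhamdi \cite{BBFE} measure a rule by its \emph{robustness coefficient} $\ks$. This is the worst-case ratio of its squared error to the variance of the honest inputs. The asymptotic error of robust gradient descent is at most proportional to $\ks$ \cite[Th.~1]{AFG}, and no rule has $\ks<f/(n-2f)$.

The coefficient allows one to ask what a given level of robustness costs. The standard rules pay in memory. MultiKrum holds all $n$ inputs before it decides which ones to average, and the trimmed mean holds $2f$ extreme values in every coordinate. For a large model, this is the difference between one copy of the model and hundreds.

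There is a reason to expect such a cost. A rule that forgets an input must decide how far to trust it before seeing the others. It knows neither where the honest vectors lie nor how spread out they are, and the Byzantine vectors may come first, last, or anywhere in between. If the honest inputs coincide, the rule must return their common value exactly, so it must be able to move fast. If they are spread out, it must move slowly, or the last $f$ inputs will carry it away.

We show that these demands can be met with one vector, and that constantly many vectors give essentially the best coefficient that any rule can have.

\subsection{Contributions}
We prove the following.
\begin{itemize}
\item A running average with adaptive step sizes has $\ks=O\big(fn^2/(n-2f)^3\big)$, in every dimension and every norm (Theorem~\ref{th:one}). It stores one vector and computes $n$ distances, against $n$ vectors and $\binom n2$ distances for MultiKrum.
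\item A one-pass rule that stores $\mathrm{poly}\big(\frac{n}{\eta(n-2f)}\big)$ vectors has $\ks\le(1+\eta)\frac f{n-2f}$ (Theorem~\ref{th:opt}). For $f\le0.49\,n$, say, this number depends on $\eta$ alone.
\item No running average improves on the first bound by more than a constant factor when $n-2f\ge\sqrt n$ (Theorem~\ref{th:low}).
\end{itemize}
The results describe how memory and robustness scale. Our constants are large, and we have not optimized them.

Section~\ref{sec:setting} sets up the model and defines our main procedure. Section~\ref{sec:bounds} states the bounds and proves the lower one, and Section~\ref{sec:proofs} proves the upper ones. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:end} lists open questions.

\subsection{Background \& Related Work}\mbox{}

\head{Aggregation rules.}
Krum and MultiKrum were introduced in \cite{BEGS}, and the coordinate-wise trimmed mean was analyzed in \cite{YCRB,AFG}. For small $f/n$, the best published coefficient we know of is $2f/(n-3f)$, for a Huber estimator \cite{GDH}. One iteration of centered clipping \cite{KHJ} runs in one pass, but its guarantee requires a starting point near the honest mean and a suitable clipping radius. Clipping at an order statistic of the norms, which we use in an online form, appears in \cite{ARC}. Gillespie \cite{Gil} observes that applying MultiKrum incrementally does not reproduce MultiKrum.

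\head{Robust estimation from a stream.}
The majority vote of Boyer and Moore \cite{BM} finds a repeated value with one stored item, by cancelling distinct items against each other. Our procedure takes this idea of cancellation from theirs. Narayanan \cite{Nar} uses a related idea to locate, in any normed space, a ball containing most of the points. His algorithm is given the radius and returns to the data several times. Streaming algorithms for $k$-center with outliers \cite{MK} use memory that grows with the number of outliers. Deterministic quantile summaries \cite{GK} yield an approximate coordinate-wise median with $O(\log n)$ values per coordinate, and comparison-based summaries need this logarithm \cite{CV}. For independent samples from a fixed distribution, low-memory estimators are known for the geometric median \cite{CCZ} and for the mean under contamination \cite{DKPP}. The latter work obtains an error that scales with the spectral norm of the covariance, which we do not attempt. Our inputs and their order are arbitrary.

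\head{Known coefficients.}
Table~\ref{tab} compares our results with earlier ones.

\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lcc}
\toprule
Rule & Vectors stored & Upper bound on $\ks$\\
\midrule
Krum, MultiKrum \cite{BBFE} & $n$ & $O\big(\frac{n-f}{n-2f}\big)$\\
Trimmed mean \cite{AFG} & $2f+1$ & $\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)$\\
Huber \cite{GDH} & $n$ & $\frac{2f}{n-3f}$ for $n>3f$\\
Theorem~\ref{th:one} (\textbf{this work}) & $1$ & $O\big(\frac f{n-2f}\big(\frac n{n-2f}\big)^2\big)$\\
Theorem~\ref{th:opt} (\textbf{this work}) & $\mathrm{poly}\big(\frac n{\eta(n-2f)}\big)$ & $(1+\eta)\frac f{n-2f}$\\
\bottomrule
\end{tabular}
\medskip
\caption{Memory and robustness. Every rule has $\ks\ge f/(n-2f)$.}\label{tab}
\end{table}

\section{Robustness of one-pass aggregators}\label{sec:setting}

\head{Notations.}
Throughout, $1\le f<n/2$, and we write $g=n-2f$ and $h=n-f$. We let $[t]=\{1,\dots,t\}$ and $u_+=\max(u,0)$. The norm is Euclidean unless stated otherwise. For a set $T$ of indices, $\bar x_T$ is the mean of $(x_i)_{i\in T}$, and
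\[
V_T(y)=\sum_{i\in T}\|x_i-y\|^2,\qquad \Sigma_T=\frac{V_T(\bar x_T)}{|T|}.
\]
The \emph{lead} of $T$ in a set $I\supset T$ is $|T|-|I\setminus T|$. A set of $h$ honest indices has lead $g$ in $[n]$.

\subsection{One-pass rules}

\begin{definition}
A \emph{one-pass rule with $K$ vectors} is a deterministic procedure that knows $n$ and $f$ and reads $x_1,\dots,x_n\in\R^d$ once, in this order. Besides the current input, it stores at most $K$ vectors, and some scalars. It accesses vectors only through linear combinations, inner products and norms.

A \emph{running average} is a rule of the form
\[
c_1=x_1,\qquad c_t=c_{t-1}+\gamma_t\,(x_t-c_{t-1}),\qquad F(x_1,\dots,x_n)=c_n,
\]
where $\gamma_t\in\R$ is any function of the distances $r_i=\|x_i-c_{i-1}\|$, $2\le i\le t$.
\end{definition}

The mean is the running average with $\gamma_t=1/t$. Our rules store $O(nK)$ scalars, whatever the dimension.

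\subsection{The ball vote}
The following running average underlies both upper bounds. Besides its center $c$, it keeps a list of balls around $c$. A ball consists of two scalars, a \emph{radius} $A\ge0$ and a \emph{mass} $\mu>0$. Its \emph{weight} is $w=\mu/A$, and $W$ denotes the current total weight. Balls of mass zero are dropped. The balls stand for the past inputs: the larger $W$ is, the less the center can move.

\begin{definition}[Ball vote with parameter $0<\eps\le1/2$]
Start from $c_0=x_1$ with no ball. For $t=1,2,\dots$, let $r=r_t=\|x_t-c_{t-1}\|$. If $r>0$, the \emph{class} of $t$ is the integer $j$ with $2^j\le r<2^{j+1}$, and $\nu_t$ is the number of indices $i\le t$ in that class.

The input $x_t$ has a budget $1=\beta_1+\beta_2+\beta_3+\beta_4$. It is spent on the steps below, in order, and processing stops as soon as it is exhausted. If $r=0$, it is all spent on the last step.
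\begin{enumerate}
\item \emph{Cancel.} Let $\beta_1$ be the smaller of $1$ and the total mass of the balls of radius less than $r$. Remove mass $\beta_1$ from these balls, smallest first, without changing their radii. Create a ball of radius $r/\eps$ and mass $2\beta_1$.
\item \emph{Brake.} Create a ball of radius $2r$ and mass $\beta_2=\min\big(1-\beta_1,\ 2(\eps\nu_t-rW)_+\big)$.
\item \emph{Move.} Move the center towards $x_t$ by the distance $\delta=\min\big(r,(1-\beta_1-\beta_2)/W\big)$. Increase every radius by $\delta$, keeping the weights fixed. The mass so added is $\beta_3=W\delta$.
\item \emph{Rest.} Create a ball of radius $0$ whose mass $\beta_4$ is the remaining budget.
\end{enumerate}
\end{definition}

Three facts follow from the definition.
\begin{itemize}
\item[(F1)] During Brake and Move, all radii are at least $r>0$, so $W$ is finite. At the start of Move, $rW\ge\eps\nu_t$. Hence $\gamma_t=\delta/r\le\min(1,1/(\eps\nu_t))$.
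\item[(F2)] If $\beta_2>0$, then $rW\le\eps\nu_t$ just after Brake. The weight of a ball never increases after its creation.
\item[(F3)] If Rest is reached, the center equals $x_t$.
\end{itemize}
Each input creates at most three balls, and all radii grow by the same amount. Keeping the radii in a heap with a common offset, $n$ inputs take $O(n)$ vector operations and $O(n\log n)$ scalar operations.

\subsection{The robustness coefficient}

\begin{definition}[\cite{AFG,BBFE}]
The \emph{robustness coefficient} $\ks(F)$ of a rule $F$ is the least $\kappa\ge0$ such that
\[
\|F(x_1,\dots,x_n)-\bar x_S\|^2\le\kappa\,\Sigma_S
\]
for all inputs and all $S\subset[n]$ with $|S|=h$. It is $+\infty$ if there is no such $\kappa$.
\end{definition}

As in \cite{AFG}, the inequality is also required when $\Sigma_S=0$. Since $S$ is arbitrary, the definition covers every order of arrival.

\begin{proposition}[Universal lower bound {\cite[Prop.~6]{AFG}}]\label{pr:univ}
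Every rule has $\ks\ge f/g$.
\end{proposition}

Bareilles et al.\ define the score of MultiKrum at every point $y\in\R^d$. In our notation it is $s(y)=\min_{|S|=h}V_S(y)/h$. This score characterizes the coefficient of every rule: by the next lemma,
\begin{equation}\label{eq:score}
\ks(F)\le\kappa\quad\Longleftrightarrow\quad\|F(x_1,\dots,x_n)-y\|^2\le(1+\kappa)\,s(y)\ \text{ for all inputs and all }y.
\end{equation}
The right-hand side does not involve the honest mean. We will use this to discard honest inputs together with as many Byzantine ones, at no cost.

\begin{lemma}\label{lm:score}
Let $c\in\R^d$, $\kappa\ge0$ and $|S|=h$. Then $\|c-\bar x_S\|^2\le\kappa\Sigma_S$ if and only if $\|c-y\|^2\le(1+\kappa)V_S(y)/h$ for all $y\in\R^d$.
\end{lemma}

\begin{proof}
Recall that $V_S(y)/h=\Sigma_S+\|\bar x_S-y\|^2$. The first condition gives $\|c-y\|\le\sqrt\kappa\sqrt{\Sigma_S}+\|\bar x_S-y\|$, and Cauchy--Schwarz gives the second. Conversely, for $\kappa>0$, the second condition at $y=\bar x_S-(c-\bar x_S)/\kappa$ simplifies to the first. The case $\kappa=0$ follows by letting $\kappa\downarrow0$.
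\end{proof}

\section{The bounds on \texorpdfstring{$\ks$}{k*} in one pass}\label{sec:bounds}

\subsection{Two upper bounds}
One vector suffices for robustness up to the breakdown point.

\begin{theorem}[One vector]\label{th:one}
There is an absolute constant $C$ such that, for all $1\le f<n/2$, some running average with steps $\gamma_t\in[0,1]$ satisfies
\[
\ks\le C\,\frac f{n-2f}\Big(\frac n{n-2f}\Big)^2 .
\]
It stores $O(n)$ scalars, and performs $O(n)$ vector operations and $O(n\log n)$ scalar operations. The same bound holds for every norm on $\R^d$.
\end{theorem}

With more vectors, both the constant $C$ and the extra factor near the breakdown point disappear.

\begin{theorem}[Optimal robustness in constant memory]\label{th:opt}
For all $1\le f<n/2$ and $0<\eta\le1$, some one-pass rule with $K$ vectors satisfies
\[
\ks\le(1+\eta)\,\frac f{n-2f},
\]
where $K$ is at most a fixed polynomial in $\frac n{\eta(n-2f)}$. It stores $O(nK)$ scalars and performs $O(nK)$ vector operations.
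\end{theorem}

Convergence results that depend on the rule only through its coefficient, such as \cite[Th.~1]{AFG}, therefore hold with a nearly optimal coefficient on a server that aggregates in memory $O(K(d+n))$.

\subsection{The lower bound}
The extra factor in Theorem~\ref{th:one} is inherent to running averages.

\begin{theorem}\label{th:low}
In every dimension, every running average satisfies
\[
\ks\ge2^{-12}\,\frac f{n-2f}\,\min\Big\{\Big(\frac n{n-2f}\Big)^2,\ n\Big\}.
\]
Hence, for $n-2f\ge\sqrt n$, the best coefficient of a running average is $\Theta\big(fn^2/(n-2f)^3\big)$.
\end{theorem}

A running average cannot tell an oscillation from a drift. We find a state in which it must oscillate quickly, and then make it drift.

\begin{proof}
Let $\kappa=\ks$ be finite. If $n<16g$, the claim follows from Proposition~\ref{pr:univ}, so assume $n\ge16g$. All inputs below lie on a line, identified with $\R$. The \emph{mirror image} of a prefix $x_1,\dots,x_t$ is its reflection through $c_t$. By induction on the index, it has the same distances $r_i$ and the same final center $c_t$. The rule therefore behaves identically on any continuation of the two prefixes.

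\emph{Step 1: the guarantee holds for prefixes.} We claim that if $t\le n$ and $T$ has lead at least $g$ in $[t]$, then
\begin{equation}\label{eq:any}
|c_t-y|^2\le(1+\kappa)V_T(y)/h\qquad\text{for all }y .
\end{equation}
Let $y'=2c_t-y$ and $u=(h-|T|)_+$. Since $2h-g=n$, we have $2u\le n-t$. Complete the prefix with $u$ copies of $y$, $u$ copies of $y'$, and arbitrary points. Then $s(y)\le V_T(y)/h$. The mirror image with the same completion has the same output $F$, and has $s(y')\le V_T(y)/h$. By \eqref{eq:score}, both $|F-y|^2$ and $|F-y'|^2$ are at most $(1+\kappa)V_T(y)/h$. As $|y-y'|=2|c_t-y|$, this proves \eqref{eq:any}.

\emph{Step 2: a state that reacts quickly.} The lead of a value $y$ in a prefix is the lead of $\{i:x_i=y\}$. Let $m(t)$ be the largest lead of a value different from the final center, over all prefixes of length at most $t$. The function $m$ is nondecreasing. The prefix $(0,1)$ shows that $m(2)\ge0$, and \eqref{eq:any} shows that $m(n)<g$. Set
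\[
q=\lfloor n/(16g)\rfloor,\qquad \ell=\lceil g/(2q)\rceil,\qquad J=\lceil g/\ell\rceil .
\]
Then $g\le J\ell\le2g$, so $2+7qJ\ell\le n$. Among the $J$ consecutive intervals of length $7q\ell$ that start from $2$, there is thus one, say $[t_0,t_0+7q\ell]$, with $m(t_0+7q\ell)<m(t_0)+\ell$.

Take a prefix and a value attaining $m(t_0)$. After a translation and a reflection, the center is $0$ and the value is $-a$, with $a>0$. Continue with at most $7q\ell$ inputs from $\{-a,a\}$. Whenever the new copies of $-a$ outnumber those of $a$ by $\ell$, the lead of $-a$ exceeds $m(t_0+7q\ell)$, so the center equals $-a$. The same argument for the mirror image shows that the center equals $a$ whenever the new copies of $a$ are ahead by $\ell$.

\emph{Step 3: the attack.} Append $\ell$ copies of $-a$, and then $3q$ blocks of $2\ell$ equal inputs, alternately $a$ and $-a$. Each block moves the center by $2a$, and after $2q$ blocks it is at $-a$. Now replace each input of the last $q$ blocks, in turn, by a point at the same distance $r_i$ from the new current center, on the side that makes the center move to the right. The distances are unchanged, and hence so are the $\gamma_i$. The displacements now add up, and the final center is at least $-a+2qa$.

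Let $T$ consist of the copies of $-a$ in the original prefix and of the $\ell+4q\ell$ appended inputs that were not replaced. Its lead is at least $2q\ell\ge g$, and $V_T(-a)=8q\ell a^2$. By \eqref{eq:any}, $1+\kappa\ge hq/(2\ell)$. We have $h\ge n/2$, $q\ge n/(32g)$ and $\ell\le17\max(1,g^2/n)$. Thus
\[
1+\kappa\ge\frac1{2176}\,\frac ng\,\min\{n,\ n^2/g^2\}.
\]
Finally $\kappa\ge f/g\ge1$, so $\kappa\ge(1+\kappa)/2$. Since $n\ge2f$, the theorem follows.
\end{proof}

\section{Proofs}\label{sec:proofs}

We first analyze the ball vote, and then derive Theorems~\ref{th:one} and~\ref{th:opt} from it.

\subsection{The key lemma}

\begin{lemma}\label{lm:vote}
Run the ball vote with parameter $\eps$ on $x_1,\dots,x_t$, in any normed space. Let $p\ge16\eps t$, and let $T$ have lead at least $p$ in $[t]$. Then, for every $y$,
\[
\|c_t-y\|\le\frac{500}\eps\sqrt{\frac{V_T(y)}p}.
\]
\end{lemma}

We give each unit of mass a value in $[-1,1]$, which measures how well its ball holds the center near $y$. Up to small errors, an input close to $y$ raises the total value by $1$, and any other input lowers it by at most $1$. The total value ends up large, which is impossible if the center is far from $y$.

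\begin{proof}
Set $G=p/64$ and $\rho=\sqrt{V_T(y)/G}$. Call $i\in[t]$ \emph{good} if $i\in T$ and $\|x_i-y\|\le\rho$, and \emph{bad} otherwise. At most $G$ indices of $T$ are bad, so the good indices have lead at least $p-2G$. For good $i$, let $e_i=\min(\|x_i-y\|,r_i)$. Then $\sum e_i^2\le G\rho^2$.

\emph{Step 1: two sums.} Consider the good indices with $e_i>0$; there are none if $\rho=0$. Put $u_j=2^j/\rho$. Call such an index $i$, of class $j$, \emph{early} if $\nu_i\le Gu_j$, and \emph{late} otherwise. We claim that
\begin{equation}\label{eq:sums}
\sum_{i\text{ early}}\frac{e_i}{r_i}\le3.5\,G,\qquad\sum_{i\text{ late}}\frac{e_i}{\nu_i}\le28\rho .
\end{equation}
Within a class, the $\nu_i$ are distinct positive integers. So class $j$ has at most $Gu_j$ early indices. As $e_i\le r_i$, the classes with $u_j\le1$ contribute at most $2G$ to the first sum. By Cauchy--Schwarz, the others contribute at most
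\[
\sqrt{G\rho^2}\,\Big(\sum_{u_j>1}\frac{Gu_j}{u_j^2\rho^2}\Big)^{1/2}\le\sqrt2\,G .
\]
For the second sum we use $\sum_{\nu>z}\nu^{-a}\le\frac a{a-1}z^{1-a}$, valid for $z>0$ and $a>1$. By Cauchy--Schwarz, the classes with $u_j>1$ contribute at most $\sqrt{G\rho^2}\,\big(\sum_{u_j>1}2/(Gu_j)\big)^{1/2}\le2\rho$. In a class with $u_j\le1$, we have $e_i\le\sqrt{r_ie_i}\le\sqrt{2u_j\rho}\,\sqrt{e_i}$. By H\"older's inequality with exponents $4$ and $4/3$, this class contributes at most
\[
\sqrt{2u_j\rho}\,(G\rho^2)^{1/4}\big(4(Gu_j)^{-1/3}\big)^{3/4}=4\rho\,u_j^{1/4}.
\]
These terms sum to at most $4\rho/(1-2^{-1/4})<26\rho$. This proves \eqref{eq:sums}.

\emph{Step 2: the potential.} Let $D=\|c-y\|$ for the current center $c$, and let $E=(D-\rho)_+$. Let $\Lambda$ be a number that starts at $5\rho/\eps$ and grows by $2e_i/(\eps\nu_i)$ during the Move step of each late index $i$. By \eqref{eq:sums}, $\Lambda\le61\rho/\eps$ at all times. Note that $\Lambda-D\ge-E$.

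For a ball created by Brake, let $B$ be its initial radius. For any other ball, let $B=0$. The \emph{value} of a ball of radius $A>0$ is
\[
\phi=\max\Big\{-1,\ \min\Big\{1,\ 3-\frac{4E}A,\ \frac{2B+\Lambda-D}A\Big\}\Big\}.
\]
A ball of radius $0$ has value $1$ if $E=0$, and $-1$ otherwise. The potential is $\Phi=\sum\mu\phi$, summed over all balls. Initially $\Phi=0$.

\emph{Step 3: the effect of one input.} Consider an index $i$, and write $r=r_i$. If $i$ is good, then before the center moves,
\begin{equation}\label{eq:E}
r-2\rho\le E\le r .
\end{equation}

\emph{Cancel.} Let $\alpha=\min(1,4\rho/r)$. If $E\le r$, the new ball has value at least $\alpha-\eps$. Indeed, $3-4\eps E/r\ge1$, and
\[
\frac{\eps(\Lambda-D)}r\ge\frac{5\rho-\eps\rho-\eps r}r\ge\frac{4\rho}r-\eps .
\]
Suppose that $i$ is good. Then the removed mass has value at most $2\alpha-1$. This is trivial if $\alpha=1$. Otherwise $E\ge r-2\rho>0$, so balls of radius $0$ have value $-1$, and those of radius $0<A<r$ have $3-4E/A\le-1+8\rho/r=2\alpha-1$. Hence $\Phi$ increases by at least
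\[
2\beta_1(\alpha-\eps)-\beta_1(2\alpha-1)\ge\beta_1-2\eps .
\]
Suppose that $i$ is bad. If $E\le r$, the new ball has value at least $-\eps$, so $\Phi$ decreases by at most $\beta_1+2\eps$. If $E>r$, all the removed mass has value $-1$, so $\Phi$ decreases by at most $2\beta_1-\beta_1=\beta_1$.

\emph{Brake.} The new ball has $A=B=2r$. If $i$ is good, then by \eqref{eq:E} we have $3-4E/A\ge1$ and $2B+\Lambda-D\ge3r$. The value is then $1$, and $\Phi$ increases by $\beta_2$. If $i$ is bad, $\Phi$ decreases by at most $\beta_2$.

\emph{Move.} By (F1), every ball has $A\ge r>0$. It contributes
\[
\mu\phi=w\max\big\{-A,\ \min\{A,\ 3A-4E,\ 2B+\Lambda-D\}\big\},
\]
and $w$ stays fixed. The radius grows by $\delta$, while $D$ and $E$ change by at most $\delta$. So none of the four terms decreases by more than $\delta$, and $\Phi$ decreases by at most $W\delta=\beta_3$.

Suppose that $i$ is good. Then $E\le r\le A$ before the move, so the inner minimum is at least $-A$. It is therefore enough to bound the increase of its three terms. By convexity of the norm, the new distance satisfies $D'\le(1-\gamma_i)D+\gamma_i\|x_i-y\|$. In particular $E$ does not increase, and the first two terms grow by at least $\delta$. Combining the same inequality with $D\ge r-\|x_i-y\|$ gives $D'\le D-\delta+2\gamma_i\|x_i-y\|$. Also $D'\le D+\delta=D-\delta+2\gamma_ir$. Thus
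\[
D'\le D-\delta+2\gamma_ie_i .
\]
If $i$ is late, the growth of $\Lambda$ is at least $2\gamma_ie_i$ by (F1). So if $i$ is late or $e_i=0$, the third term also grows by at least $\delta$, and $\Phi$ increases by at least $\beta_3$. If $i$ is early, all three terms grow by at least $\delta(1-2e_i/r)$, and $\Phi$ increases by at least $\beta_3-2e_i/r$.

\emph{Rest.} If $i$ is good, then $E=0$ by (F3), and $\Phi$ increases by $\beta_4$. Otherwise it decreases by at most $\beta_4$.

We sum over the steps and the inputs. Using \eqref{eq:sums} and $\eps t\le p/16$, the final potential satisfies
\begin{equation}\label{eq:philow}
\Phi\ge(p-2G)-2\eps t-7G\ge\tfrac{47}{64}\,p .
\end{equation}

\emph{Step 4: conclusion.} Suppose that $D>\Lambda$ at the end. Then $E>0$, so balls of radius $0$ have negative value. Every other ball has $\mu\phi\le2wB$, which is zero unless the ball was created by Brake.

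Let $n_j$ be the number of indices of class $j$, and consider the Brake balls that they created. By (F2), applied when the last of these balls was created, their total weight is at most $\eps n_j/2^j$. Each has $B<2^{j+2}$. Therefore $\Phi\le\sum_j8\eps n_j\le8\eps t\le p/2$, which contradicts \eqref{eq:philow}. Hence
\[
\|c_t-y\|\le\Lambda\le\frac{61\rho}\eps=\frac{488}\eps\sqrt{\frac{V_T(y)}p}.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that a ball of radius $R$ contains a fraction $\alpha>1/2$ of the inputs. With $\eps=(2\alpha-1)/16$, the ball vote ends within $O((2\alpha-1)^{-3/2}R)$ of its center. This locates the cluster of \cite{Nar} in one pass and without knowing $R$, at the price of the exponent $3/2$ in place of $1$.
\end{remark}

\subsection{The upper bound with one vector}

When $f/n$ is small, the ball vote only provides a starting point. We then average the remaining inputs, clipping each at an order statistic of the earlier distances.

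\begin{proof}[Proof of Theorem~\ref{th:one}]
Fix $S$ of size $h$, and let $V=h\Sigma_S$. Only the triangle inequality will be used, so the norm is arbitrary.

If $n\le4f$, the rule is the ball vote with $\eps=g/(16n)$. Lemma~\ref{lm:vote} with $T=S$, $p=g$ and $y=\bar x_S$ gives $\ks\le8000^2\,n^2h/g^3$. This suffices, since $h\le3f$.

Now let $n>4f$. Run the ball vote with $\eps=1/32$ on the first $4f$ inputs. For $t>4f$, let $\tau_t$ be the smaller of $r_t$ and the $f$-th largest of $r_{4f+1},\dots,r_{t-1}$. If there are fewer than $f$ such numbers, let $\tau_t=0$. Let $\hat x_t$ be the point of the segment $[c_{t-1},x_t]$ at distance $\tau_t$ from $c_{t-1}$, and set
\[
c_t=c_{t-1}+(\hat x_t-c_{t-1})/t .
\]
This is a running average, and a heap of size $f$ provides $\tau_t$.

Write $D_t=\|c_t-\bar x_S\|$, $D=\max_{4f\le t\le n}D_t$ and $u=\sqrt{V/f}$. The set $S\cap[4f]$ has lead at least $2f$ in $[4f]$, so $D_{4f}\le12000\,u$ by Lemma~\ref{lm:vote}.

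We next bound the effect of clipping. In this paragraph all indices exceed $4f$. Fix $\lambda\ge0$, and let $I_\lambda$ consist of the first $f$ indices with $r_i>\lambda$, or all of them if there are fewer. Then $\tau_i\le\lambda<r_i$ exactly when $i\in I_\lambda$. If some $\tau_i$ exceeds $\lambda$, then $|I_\lambda|=f$, and so at most $f-|I_\lambda\setminus S|=|I_\lambda\cap S|$ indices outside $S$ have $\tau_i>\lambda$. Moreover, $|I_\lambda\cap S|\le\min(f,|\{i\in S:r_i>\lambda\}|)$. The integral of this bound over $\lambda$ is the sum of the $f$ largest $r_i$ with $i\in S$ (or of all of them, if there are fewer). As $r_i\le\|x_i-\bar x_S\|+D$, that sum is at most $fu+fD$. Hence
\[
\sum_{i\in S}(r_i-\tau_i)+\sum_{i\notin S}\tau_i\le2fu+2fD .
\]

We have $t(c_t-\bar x_S)=4f(c_{4f}-\bar x_S)+\sum_{4f<i\le t}(\hat x_i-\bar x_S)$. For $i\in S$ we use $\|\hat x_i-x_i\|=r_i-\tau_i$, and for $i\notin S$ we use $\|\hat x_i-\bar x_S\|\le\tau_i+D$. This gives
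\begin{equation}\label{eq:rec}
tD_t\le4fD_{4f}+\Big\|\sum_{i\in S,\ 4f<i\le t}(x_i-\bar x_S)\Big\|+2fu+3fD .
\end{equation}
The norm in \eqref{eq:rec} is at most $\sqrt{tV}$. Dividing by $t\ge4f$ gives $D\le D_{4f}+u+\frac34D$, that is, $D\le4(D_{4f}+u)$. For $t=n$, the same norm equals $\|\sum_{i\in S,\,i\le4f}(x_i-\bar x_S)\|\le2fu$. So $nD_n\le16f(D_{4f}+u)$, and
\[
D_n^2\le(16\cdot12001)^2\,\frac{fV}{n^2}\le2^{36}\,\frac fn\,\Sigma_S .\qedhere
\]
\end{proof}

\subsection{Surrogate inputs}

For Theorem~\ref{th:opt}, the ball vote supplies an \emph{anchor} $a$ near the honest inputs. We then replace the later inputs by \emph{surrogates}, which are linear combinations of a few stored vectors. A surrogate need not be close to its input. We only need that the honest mean is nearly preserved and that the honest variance hardly increases.

\begin{lemma}\label{lm:sur}
Let $a\in\R^d$, and let $N\ge f$ and $k\ge1$ be integers. One pass over $(x_i)_{i\in I}$ with $O(k^3)$ vectors yields surrogates $(z_i)_{i\in I}$ with the following property. Let $T\subset I$ satisfy $|I\setminus T|\le2f$, and let $R\ge\max_{i\in T}\|x_i-a\|$. Let $R_N$ be the $(N+1)$-th largest of the numbers $\|x_i-a\|$, $i\in I$, with $R_N=0$ if $|I|\le N$. Put
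\[
\Delta=\frac{8NR}{\sqrt{kf}}+8\sqrt f\,R_N .
\]
Then there are points $(z_i^\circ)_{i\in T}$ such that
\begin{enumerate}
\item[(a)] $\sum_Tz_i^\circ=\sum_Tx_i$, and $\sum_T\|z_i^\circ-y\|^2\le V_T(y)$ for all $y$;
\item[(b)] $\sum_T\|z_i-z_i^\circ\|^2\le\Delta^2$, and $\sum_T\|z_i-z_i^\circ\|\le\sqrt f\,\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $a=0$. Inputs equal to $0$ get $z_i=z_i^\circ=0$. \emph{Shell} $j$ consists of the inputs with $2^j\le\|x_i\|<2^{j+1}$. It is \emph{open} until more than $N$ inputs of norm at least $2^j$ have arrived, and \emph{closed} from then on.

The first $\lfloor N/k\rfloor$ inputs of each shell are \emph{skipped}, and get $z_i=0$. While the shell is open, its further inputs are added to a sum and fed to the sketch of Lemma~\ref{lm:fd}; each shell has its own sum and sketch. When the shell closes, its sketch is erased, and its sum is added to that of a common \emph{pool}. Later inputs of the shell, unless skipped, go directly to the pool. At the end, $z_i$ is the mean of the pool if $i$ is pooled, and the vector $\tilde x_i$ of Lemma~\ref{lm:fd} if $i$ is in a surviving sketch.

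The open shells hold at most $N$ inputs in total, and a shell with a sketch holds more than $N/k$. So there are fewer than $k$ sketches at any time, and $O(k^3)$ vectors suffice.

We now define $z_i^\circ$ for $i\in T$. If $i$ is skipped, let $z_i^\circ=x_i$. If $i$ is pooled, let $z_i^\circ$ be the mean of the pooled inputs indexed by $T$. If $i$ is in a sketch with projector $P$, let $z_i^\circ=Px_i+(\mathrm{Id}-P)\bar x_{T'}$, where $T'$ is the set of indices of $T$ in that sketch. In each case an orthogonal component of the inputs is replaced by its mean over a group. This proves (a).

Fix a shell $j$ that meets $T$, so that $2^j\le R$, and let $H=N4^{j+1}$. Its skipped inputs contribute at most $H/k$ to $\sum\|z_i-z_i^\circ\|^2$. If it has a surviving sketch, the inputs in the sketch contribute
\[
\sum_{i\in T'}\|\tilde x_i-Px_i\|^2+|T'|\,\|(\mathrm{Id}-P)\bar x_{T'}\|^2\le\frac Hk+\frac{2H}k .
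\]
Here we used Lemma~\ref{lm:fd}, with Jensen's inequality in the direction of $(\mathrm{Id}-P)\bar x_{T'}$. So the errors $\|z_i-z_i^\circ\|$ of the unpooled inputs of this shell have $\ell_2$ norm at most $2^{j+2}\sqrt{N/k}$. There are at most $N$ of them, so their $\ell_1$ norm is at most $2^{j+2}N/\sqrt k$. Summed over $j$, these bounds give $8R\sqrt{N/k}\le8NR/\sqrt{kf}$ and $8NR/\sqrt k$, respectively.

A closed shell has $2^j\le R_N$, so pooled inputs have norm at most $2R_N$. Suppose the pool has $m$ members, of which $m'\le2f$ lie outside $T$. Each pooled error is then at most $4R_Nm'/m$. These errors have $\ell_2$ norm at most $4R_N\sqrt{m'}\le8\sqrt fR_N$ and $\ell_1$ norm at most $8fR_N$. Adding the pooled and unpooled bounds proves (b).
\end{proof}

\subsection{The upper bound with constantly many vectors}

An anchor is available only once the honest inputs have taken the lead. Until then they are cancelled by Byzantine inputs, and by Lemma~\ref{lm:score} we can afford to ignore them. We do not know when this happens. We therefore try several starting times, and choose among the results by a comparison in the style of Lepski's method \cite{Lep}.

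\begin{proof}[Proof of Theorem~\ref{th:opt}]
Fix an integer $q\ge8$. Below, $O(\cdot)$ hides only absolute constants. Reading each input $q$ times gives an instance with parameters $(qn,qf)$ and the same honest mean and variance. We may thus assume that $q$ divides $n$ and $f$. Set
\[
\ell=\frac{\min(f,g)}q,\quad \omega=\frac f\ell,\quad N=q^2f,\quad g'=g-4\ell,\quad
\kappa'=\frac h{g'}-1,\quad \lambda=\sqrt{\frac{\kappa'}h}.
\]
Then $\kappa'=\frac{f+4\ell}{g-4\ell}\le(1+O(1/q))f/g$. Let $L=32000\,\omega^{3/2}$, and let $k$ be the least integer for which $\zeta=16q^2/\sqrt k$ is at most $(qL)^{-2}$. Finally let $\bar b=\lceil2f/\ell\rceil+1$, so that
\[
2f+\ell\le\bar b\ell<2f+2\ell\le\min(n-g',4f).
\]

\emph{The rule.}
\begin{enumerate}
\item Run the ball vote with $\eps=\ell/(64f)$, and store the anchors $a_b=c_{b\ell}$ for $b\in[\bar b]$.
\item For each $b$, apply Lemma~\ref{lm:sur} with anchor $a_b$ to the indices $b\ell<i\le\min(n,N)$. We call these indices the $b$-th \emph{head}.
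\item If $n>N$, let $a$ be the center of a second ball vote, with $\eps=1/32$, at time $N$. Apply Lemma~\ref{lm:sur} with anchor $a$ to the \emph{tail} $N<i\le n$.
\item For each $b$, let $F_b$ be the trimmed mean of Lemma~\ref{lm:tm}, with parameter $g'$, of the surrogates of the $b$-th head and of the tail. Use an orthonormal basis whose first elements span the same space as the stored vectors, so that only these elements are needed.
\item Let $d_b=\lambda\sqrt f\,\|a_b-a_{\bar b}\|$. Put $b_1=1$, and let $b_{j+1}$ be the first $b>b_j$ with $d_b<d_{b_j}/2$. Output $F=F_{b_j}$ for the first $j$ such that $b_{j+1}$ does not exist or $\|F_{b_{j+1}}-F_{b_j}\|>\sqrt\zeta\,d_{b_j}$.
\end{enumerate}
The rule stores $O(\omega k^3)$ vectors, where $\omega\le qn/g$ and $k=O(q^8\omega^6)$. The numbers of scalars and of vector operations per input are also polynomial in $q$ and $n/g$.

\emph{The anchors.} Fix $S$ of size $h$. Let $V=h\Sigma_S$ and $\sigma=\lambda\sqrt V=\sqrt{\kappa'\Sigma_S}$. Let $M(t)$ be the lead of $S\cap[t]$ in $[t]$, so that $M(t)\ge t-2f$. In particular $M(\bar b\ell)\ge\ell$. Let $b^*$ be the first $b$ with $M(b\ell)\ge\ell$. Lemma~\ref{lm:vote} with $p=\ell$ gives
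\begin{equation}\label{eq:anchor}
\sqrt f\,\|a_b-\bar x_S\|\le L\sqrt V\quad\text{for }b\in\{b^*,\bar b\},\qquad\text{and hence}\qquad d_{b^*}\le2L\sigma .
\end{equation}
If $n>N$, the same lemma with $p=N/2$ gives $\|a-\bar x_S\|=O(\sqrt{V/N})$. Any $N+1$ inputs include at least $N/2$ indexed by $S$, and one of those is within $\sqrt{2V/N}$ of $\bar x_S$. So the tail has $\sqrt f\,R_N=O(\sqrt V/q)$. Each head has $R_N=0$.

\emph{The candidates.} Let $b\le b^*$. Then $M((b-1)\ell)<\ell$, so $M(b\ell)<2\ell$. Let
\[
T=\{i\in S:\ i>b\ell,\ \|x_i-\bar x_S\|^2\le V/\ell\}.
\]
The last condition excludes at most $\ell$ indices. So $T$ omits at most $f+\ell\le2f$ of the indices $b\ell<i\le n$, and has lead at least $g-4\ell=g'$ among them.

Apply Lemma~\ref{lm:sur} to the parts of $T$ in the head and in the tail. In each part, take $R$ to be $\sqrt{V/\ell}$ plus the distance from its anchor to $\bar x_S$. Let $\Delta$ be the sum of the two resulting bounds. Then (a) and (b) hold for the whole of $T$. We have $16N/\sqrt{kf}=\zeta\sqrt f$. By the bounds on the anchors,
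\begin{equation}\label{eq:Delta}
2\Delta\le\zeta\sqrt f\,\|a_b-a_{\bar b}\|+O(\zeta L+1/q)\sqrt V .
\end{equation}

Put $z_i'=z_i$ for $i\in T$ and $z_i'=x_i$ for $i\in S\setminus T$, and let $\bar z$ be the mean of these $h$ points. By Lemma~\ref{lm:tm},
\[
g'\|F_b-y\|^2\le\sum_{i\in T}\|z_i-y\|^2\le\sum_{i\in S}\|z_i'-y\|^2\qquad\text{for all }y .
\]
Apply Lemma~\ref{lm:score} to the points $z_i'$, and then use (a) and (b):
\[
\|F_b-\bar z\|\le\lambda\Big(\sum_{i\in S}\|z_i'-\bar z\|^2\Big)^{1/2}
\le\lambda\Big(\sum_{i\in S}\|z_i'-\bar x_S\|^2\Big)^{1/2}\le\lambda\big(\sqrt V+\Delta\big).
\]
By (a) and (b) again, $\|\bar z-\bar x_S\|\le\sqrt f\,\Delta/h\le\lambda\Delta$, because $\kappa'\ge f/h$. With \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:cand}
\|F_b-\bar x_S\|\le\sigma'+\zeta d_b\quad\text{for all }b\le b^*,\qquad\text{where }\sigma'=(1+O(1/q))\,\sigma .
\end{equation}

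\emph{The selection.} Let $j$ be the index at which the rule stops, and let $j^*$ be the last index with $b_{j^*}\le b^*$. By the definition of the sequence $(b_j)$ and by \eqref{eq:anchor}, $d_{b_{j^*}}\le2d_{b^*}\le4L\sigma$.

Suppose that $j\ge j^*$. The steps from $F_{b_{j^*}}$ to $F_{b_j}$ then have total length at most $2\sqrt\zeta\,d_{b_{j^*}}$. By \eqref{eq:cand},
\[
\|F-\bar x_S\|\le\sigma'+3\sqrt\zeta\,d_{b_{j^*}}\le\sigma'+12\sigma/q .
\]
Suppose that $j<j^*$. Then \eqref{eq:cand} applies to both $b_j$ and $b_{j+1}$, and the stopping condition gives $\sqrt\zeta\,d_{b_j}<2\sigma'+\frac32\zeta d_{b_j}$. As $\sqrt\zeta\le1/3$, it follows that $\sqrt\zeta\,d_{b_j}\le4\sigma'$. Thus $\|F-\bar x_S\|\le(1+4\sqrt\zeta)\sigma'$.

In both cases $\|F-\bar x_S\|^2\le(1+O(1/q))\frac fg\Sigma_S$. We conclude by taking for $q$ a large enough multiple of $\lceil1/\eta\rceil$.
\end{proof}

\section{An illustration}\label{sec:ex}

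The rule of Theorem~\ref{th:one} can be followed by hand for $n=3$ and $f=1$, where $\eps=1/48$. Take $x_1=0$ and $x_2=1$ on the real line. The first input creates a ball of radius $0$ and mass $1$. The second cancels it and leaves a ball of radius $48$ and mass $2$, so that $W=1/24$. The center is still $0$. The output is then
\[
F=\begin{cases}x_3&\text{if }|x_3|\le24,\\ 24\,\mathrm{sign}(x_3)&\text{if }24<|x_3|\le48,\\ 0&\text{if }|x_3|>48.\end{cases}
\]
If $x_3$ repeats $x_1$ or $x_2$, the output is the repeated value, as in the Boyer--Moore vote. That vote would also return $x_3$ when it is very far away, because it keeps no trace of the cancelled pair. Here the remaining ball records the scale at which the first two inputs disagreed, and limits the move to a multiple of that scale.

\section{Concluding remarks}\label{sec:end}

When the Byzantine fraction is bounded away from $1/2$, robust aggregation needs no more vectors than averaging, up to a constant factor. One vector gives the optimal order of $\ks$, and constantly many bring it arbitrarily close to $f/(n-2f)$. Near the breakdown point, running averages pay an extra factor $(n/(n-2f))^2$.

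Several questions remain. Theorems~\ref{th:one} and~\ref{th:low} do not match when $n-2f$ is much smaller than $\sqrt n$. We have no lower bound, beyond the universal one, for rules with two or more vectors. In particular, we do not know whether $\eta=0$ is possible with memory independent of $f$. Finally, our proof gives $C=2^{36}$ in Theorem~\ref{th:one} and a polynomial of high degree in Theorem~\ref{th:opt}. Much smaller values would be needed for the guarantees to be useful at present-day values of $n$.

\appendix
\section{Recalls on two standard tools}

The first lemma concerns the trimmed mean. Its proof is a counting argument of the kind used for the median in \cite[Th.~1]{Nar}.

\begin{lemma}\label{lm:tm}
Let $(z_i)_{i\in I}$ be points of $\R^d$, let $1\le p\le|I|$, and let $m=\lfloor(|I|-p)/2\rfloor$. In each coordinate of an orthonormal basis, discard the $m$ smallest and the $m$ largest values and average the others. Call the result $F$, the trimmed mean with parameter $p$. If $T$ has lead at least $p$ in $I$, then $p\|F-y\|^2\le\sum_{i\in T}\|z_i-y\|^2$ for all $y$.
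\end{lemma}

\begin{proof}
It suffices to treat one coordinate, with $y=0$. We have $|I\setminus T|\le m$. For $u\ge0$, the number of kept values above $u$ is at most $(|\{i:z_i>u\}|-m)_+\le|\{i\in T:z_i>u\}|$. The same holds for values below $-u$. Integrating against $2u\,du$ shows that the squares of the kept values sum to at most $\sum_Tz_i^2$. At least $p$ values are kept, and Jensen's inequality concludes.
\end{proof}

The second is the Frequent Directions sketch \cite{Lib,GLPW}. We repeat its proof, because we also need an approximation of each input.

\begin{lemma}\label{lm:fd}
Let $k\ge1$. One pass over vectors $x_i$, with $O(k^2)$ stored vectors and $O(k^2)$ scalars per input, yields an orthogonal projector $P$ and vectors $\tilde x_i$ in its range, given as linear combinations of the stored vectors. If $\sum_i\|x_i\|^2\le H$, then
\[
\sum_i\|\tilde x_i-Px_i\|^2\le\frac Hk,\qquad\sum_i\langle x_i,v\rangle^2\le\frac{2H}k\quad\text{for every unit }v\in\ker P .
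\]
\end{lemma}

\begin{proof}
Let $X$ be the matrix whose rows are the inputs read so far. We maintain a matrix $Y$ with $k^2$ rows, initially zero, and a scalar matrix $Q$ of operator norm at most $1$ with $Y=QX$. On a new input, append it to $Y$ as a row. Multiply on the left by an orthogonal matrix, computed from the Gram matrix of the rows, that makes the rows orthogonal and sorted by decreasing norm. Let $\theta$ be the smallest squared row norm. Rescale each row so that its squared norm drops by $\theta$, and delete the last row. Applying the same operations to $\mathrm{diag}(Q,1)$ gives the new $Q$, which still has norm at most $1$.

Each such step adds to $X^\top X-Y^\top Y$ a positive semidefinite matrix of norm $\theta$ and trace $(k^2+1)\theta$. The traces sum to at most $H$, so
\[
0\preceq X^\top X-Y^\top Y\preceq(H/k^2)\,\mathrm{Id}.
\]
Let $P$ project onto the span of the first $k$ rows of the final $Y$. The other rows are orthogonal and have squared norm at most $H/k$. So $\|Xv\|^2\le H/k+H/k^2\le2H/k$ for unit $v\in\ker P$.

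Let the $\tilde x_i$ be the rows of $Q^\top YP$. Then $XP-Q^\top YP=(\mathrm{Id}-Q^\top Q)XP$. Since $(\mathrm{Id}-Q^\top Q)^2\preceq\mathrm{Id}-Q^\top Q$, the squared Frobenius norm of this matrix is at most $\operatorname{tr}\big(P(X^\top X-Y^\top Y)P\big)\le H/k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFG} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot and J.~Stephan, \emph{Fixing by mixing: a recipe for optimal Byzantine ML under heterogeneity}, AISTATS, 2023.

\bibitem{ARC} Y.~Allouah, R.~Guerraoui, N.~Gupta, A.~Jellouli, G.~Rizk and J.~Stephan, \emph{Adaptive gradient clipping for robust federated learning}, ICLR, 2025.

\bibitem{BBFE} G.~Bareilles, W.~Bouaziz, J.~Fageot and E.~M.~El Mhamdi, \emph{Byzantine machine learning: MultiKrum and an optimal notion of robustness}, arXiv:2602.03899, 2026.

\bibitem{BEGS} P.~Blanchard, E.~M.~El Mhamdi, R.~Guerraoui and J.~Stainer, \emph{Machine learning with adversaries: Byzantine tolerant gradient descent}, NeurIPS, 2017.

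\bibitem{BM} R.~S.~Boyer and J~S.~Moore, \emph{MJRTY: a fast majority vote algorithm}, in Automated Reasoning: Essays in Honor of Woody Bledsoe, 1991, 105--117.

\bibitem{CCZ} H.~Cardot, P.~C\'enac and P.-A.~Zitt, \emph{Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm}, Bernoulli 19, 2013.

\bibitem{CV} G.~Cormode and P.~Vesel\'y, \emph{A tight lower bound for comparison-based quantile summaries}, PODS, 2020.

\bibitem{DKPP} I.~Diakonikolas, D.~M.~Kane, A.~Pensia and T.~Pittas, \emph{Streaming algorithms for high-dimensional robust statistics}, ICML, 2022.

\bibitem{GDH} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx, \emph{From inexact gradients to Byzantine robustness: acceleration and optimization under similarity}, arXiv:2602.03329, 2026.

\bibitem{GLPW} M.~Ghashami, E.~Liberty, J.~M.~Phillips and D.~P.~Woodruff, \emph{Frequent Directions: simple and deterministic matrix sketching}, SIAM J.~Comput.~45, 2016.

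\bibitem{Gil} R.~Gillespie, \emph{Byzantine accountability without consensus: strong eventual consistency for non-associative, stochastic, robust aggregation}, arXiv:2607.10305, 2026.

\bibitem{GK} M.~Greenwald and S.~Khanna, \emph{Space-efficient online computation of quantile summaries}, SIGMOD, 2001.

\bibitem{KHJ} S.~P.~Karimireddy, L.~He and M.~Jaggi, \emph{Learning from history for Byzantine robust optimization}, ICML, 2021.

\bibitem{Lep} O.~V.~Lepski, \emph{On a problem of adaptive estimation in Gaussian white noise}, Theory Probab.~Appl.~35, 1991.

\bibitem{Lib} E.~Liberty, \emph{Simple and deterministic matrix sketching}, KDD, 2013.

\bibitem{MK} R.~M.~McCutchen and S.~Khuller, \emph{Streaming algorithms for $k$-center clustering with outliers and with anonymity}, APPROX, 2008.

\bibitem{Nar} S.~Narayanan, \emph{Deterministic $O(1)$-approximation algorithms to 1-center clustering with outliers}, arXiv:1806.07356, 2018.

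\bibitem{YCRB} D.~Yin, Y.~Chen, K.~Ramchandran and P.~Bartlett, \emph{Byzantine-robust distributed learning: towards optimal statistical rates}, ICML, 2018.

\end{thebibliography}

\end{document}
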